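# Adaptive matrix algebras and the Dennis–Moré condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secant BFGS-type methods apply the BFGS update to a low complexity substitute of the Hessian approximation, such as a matrix diagonalized by two Householder matrices. Cipolla, Di Fiore, Tudisco and Zellini suggested choosing the substitute so as to impose the Dennis–Moré condition. We study this proposal on strongly convex functions whose Hessian satisfies a Dini-type condition at the minimizer, a class on which we show that BFGS succeeds. For deterministic methods with a standard inexact line search and the usual trace and determinant conditions, exactly $n-1$ Householder matrices are needed. For almost every limit Hessian, the lower bound holds even if this Hessian is known in advance; in that form it fails for Hölder continuous Hessians. On the Dini-type class we also prove that a semialgebraic formula for the search direction needs at least $n(n+1)/2$ stored numbers to guarantee the Dennis–Moré condition.

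*MSC:* 65K10, 90C53, 15A23

*Keywords:* Quasi-Newton methods; Matrix algebras; Householder matrices; Superlinear convergence; Lower bounds

## 1. Introduction

Consider the minimization of $f:\mathbb R^n\to\mathbb R$ by an iteration $x_{k+1}=x_k+\lambda_kd_k$, and set $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$. The Secant BFGS-type methods of [8,5] take $d_k=-B_k^{-1}g_k$, where

$$B_{k+1}=\Phi(\tilde B_k,s_k,y_k),\qquad \Phi(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{1}$$

The choice $\tilde B_k=B_k$ is BFGS. Cheaper methods result when $\tilde B_k$ belongs to an algebra of matrices diagonalized by a fast transform $U_k$.

Cipolla, Di Fiore, Tudisco and Zellini [5] proved global convergence on convex functions under the conditions

$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\qquad \det\tilde B_k\ge\det B_k,\tag{2}$$

$$B_ks_k=\sigma_k\tilde B_ks_k,\qquad\sigma_k>0,\tag{3}$$

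which they met with $U_k$ a product of two Householder matrices. With three Householder matrices and exact line searches, quadratic termination can be obtained as well [6]. In [5, Remark 2] it is proposed to spend the remaining freedom in $\tilde B_k$ on the Dennis–Moré condition [7]

$$\frac{\|g_k+Ad_k\|}{\|g_k\|}\to0,\qquad A=\nabla^2f(x_*),\tag{4}$$

where $x_*$ is the minimizer. This condition is equivalent to $\|(B_k-A)s_k\|=o(\|s_k\|)$, and it characterizes Q-superlinear convergence with unit steps. The proposal is plausible, since (4) involves only one vector per step and does not require $B_k\to A$.

In this paper we determine the price of (4) on a class $\mathcal D$ of strongly convex $C^2$ functions. The class is defined by a Dini-type condition on the Hessian, weaker than Hölder continuity. Methods are deterministic and, unless otherwise stated, use an Armijo–Goldstein search that tries the unit step first. We prove the following facts.

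- BFGS satisfies (4) on every $f\in\mathcal D$ (Theorem 1).
- If a Secant method satisfying (2) does the same, even only locally, then its matrices $\tilde B_k$ must range over a dense subset of the positive definite cone (Theorem 2). No limit is put on the time or memory used to choose $\tilde B_k$. Hence $n-1$ Householder matrices are necessary and sufficient.
- Let $d_k$ be any semialgebraic function of $x_k$, $f(x_k)$, $g_k$ and $M$ numbers retained from the past. Then (4) on $\mathcal D$ requires $M\ge n(n+1)/2$. Q-superlinear convergence on $\mathcal D$ requires $M\ge n(n-1)/2-1$, also with exact line searches (Theorem 3).

Thus on $\mathcal D$ the storage of BFGS is optimal, among semialgebraic methods, up to $O(n)$. The class matters: in Section 8 we show that Theorem 2 does not extend to Hölder continuous Hessians.

The closest negative results we know concern particular updates. Self-scaling can destroy the superlinear convergence of BFGS with unit steps [13], and the Q-order of BFGS can equal one [9]. General memory lower bounds are proved in [10,1,11], but they count bits and oracle calls for nonsmooth convex functions and do not address local rates. Our examples are built by a resisting oracle in the sense of [12], organized by a category argument that resembles the locking sequences of [2].

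## 2. Notation and preliminaries

Throughout, $n\ge2$, $N=n(n+1)/2$, norms are Euclidean or spectral, and pd means real symmetric positive definite. We write $e_k=\|x_k-x_*\|$.

**Definition 1.** The class $\mathcal D$ consists of the $f\in C^2(\mathbb R^n)$ such that $\mu I\preceq\nabla^2f\preceq LI$ for some $0<\mu\le L$, and $\sum_{i\ge0}\omega_i<\infty$, where

$$\omega_i=\max\{\|\nabla^2f(x)-\nabla^2f(x_*)\|:\ 2^{-i-1}\le\|x-x_*\|\le2^{-i}\}.$$

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. Any fixed finite program of arithmetic operations, square roots and comparisons defines such a map. We use the following facts [3, Chapter 2]:

- semialgebraic maps do not increase dimension, and closure preserves it;
- a bounded semialgebraic function of $\gamma>0$ has a limit as $\gamma\downarrow0$, and this limit is semialgebraic in any further parameters.

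Let $\mathcal H_m$ be the set of matrices $U\operatorname{diag}(z)U^T$, where $z>0$ and $U$ is a product of at most $m$ real Householder matrices.

**Lemma 1.** *The set $\mathcal H_m$ is semialgebraic and closed in the pd cone. For $m\le n-1$ its dimension is at most $N-(n-m)(n-m-1)/2$. Every pd matrix belongs to $\mathcal H_{n-1}$.*

**Proof.** The admissible $U$ form a compact semialgebraic set, which gives the first statement. Each $U$ is the identity on the orthogonal complement of some $m$-dimensional subspace. So they form a set of dimension at most $m(n-m)+m(m-1)/2$, and $z$ adds $n$. The last statement follows from the Householder QR factorization of an orthogonal matrix of eigenvectors. □

**Lemma 2** (see [4, Theorem 3.2]). *Let $B_0$ and $A$ be pd, $y_k^Ts_k>0$ and $B_{k+1}=\Phi(B_k,s_k,y_k)$. If $\sum_k\|y_k-As_k\|/\|s_k\|<\infty$, then $\|(B_k-A)s_k\|/\|s_k\|\to0$.*

## 3. The Secant scheme

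A *method* generates iterates $x_{k+1}=x_k+\lambda_kd_k$, with $g_k^Td_k<0$, and stops if $g_k=0$. Its decisions are arbitrary deterministic functions of the points evaluated so far and of the values and gradients found there. We consider two line searches.

**(AG)** Positive trial steps are tested one at a time, beginning with $\lambda=1$. The search accepts the first one such that

$$f(x_k+\lambda d_k)\le f(x_k)+c_1\lambda g_k^Td_k,\qquad \nabla f(x_k+\lambda d_k)^Td_k\ge c_2g_k^Td_k,\tag{5}$$

where $0<c_1<1/2$ and $c_1<c_2<1$. We assume that finitely many trials suffice, as they do with bracketing and bisection.

**(EX)** The step $\lambda_k$ minimizes $f$ along the line. Only the iterates count as evaluated points.

A *Secant method* has the following form [5, Algorithm 3.1].

**Algorithm 3.1.**

> Choose a descent direction $d_0$ and a pd matrix $\tilde B_0$. For $k=0,1,\dots$:
>
> 1. compute $x_{k+1}$ by the line search, and stop if $g_{k+1}=0$;
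> 2. set $B_{k+1}=\Phi(\tilde B_k,s_k,y_k)$ and $d_{k+1}=-B_{k+1}^{-1}g_{k+1}$;
> 3. choose a pd matrix $\tilde B_{k+1}$.

Note that $\tilde B_k$ is chosen before $g_{k+1}$ is known. Conditions (2) and (3), when assumed, refer to $k\ge1$.

**Definition 2.** A method has *property DM* on $f$ if every run starting sufficiently near $x_*$ either stops or satisfies (4). It has *property QS* on $f$ if every such run either stops or satisfies $e_{k+1}/e_k\to0$.

**Problem 1.** Given $m$, find a Secant method with search (AG) whose matrices $\tilde B_k$ lie in $\mathcal H_m$ and satisfy (2) and (3), and which has property DM on every $f\in\mathcal D$.

We shall need a standard estimate.

**Lemma 3.** *For each pd matrix $A$ there are $\kappa\in(0,1/2)$, $C_0>0$ and $\eta_0\in(0,\lambda_{\min}(A)/2)$, with $C_0\eta_0\le\kappa/2$, for which the following holds. Let $\|\nabla^2f-A\|\le\eta\le\eta_0$ on a ball centered at $x_*$ and containing $x\ne x_*$. Set $g=\nabla f(x)$.*

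1. *If $\|x'-x_*\|\le\kappa\|x-x_*\|$, then the step from $x$ to $x'$ satisfies (5).*
2. *If $\|g+Ad\|\le\delta\|g\|$, then $\|x+d-x_*\|\le C_0(\eta+\delta)\|x-x_*\|$.*

**Proof.** Put $u=x-x_*$. Up to errors $O((\eta+\kappa)\|u\|^2)$, the numbers $f(x)-f(x')$, $-g^T(x'-x)$ and $\nabla f(x')^T(x'-x)$ equal $u^TAu/2$, $u^TAu$ and $0$. Since $c_1<1/2$ and $c_2>0$, this proves 1. Statement 2 follows from $A(u+d)=g+Ad+O(\eta\|u\|)$. Finally, decrease $\eta_0$ if necessary. □

## 4. Convergence analysis of BFGS

The numbers $\omega_i$ need not be monotone, so linear convergence alone does not give the hypothesis of Lemma 2. A short addition to the argument of Byrd and Nocedal [4] is needed.

**Theorem 1.** *Let $f\in\mathcal D$. From any $x_0$ and any pd matrix $B_0$, BFGS with search (AG) either stops, or satisfies (4) and converges Q-superlinearly.*

**Proof.** Consider an infinite run. By Powell's theorem [14], $\Delta_k=f(x_k)-f(x_*)$ decreases to zero. Define $j=j(k)$ by $4^{-j-1}<\Delta_k\le4^{-j}$. There is an integer $b$, depending only on $f$, such that $e_k\ge2^{-j-b}$ and the segment $[x_k,x_{k+1}]$ lies within distance $2^{-j+b}$ of $x_*$.

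The fraction of this segment within distance $2^{-i}$ of $x_*$ is at most $4\cdot2^{-i}/e_k$. Indeed, if $2^{-i}<e_k/2$ and the fraction is positive, the segment has length at least $e_k/2$. Averaging the Hessian along the segment gives, for large $k$,

$$\xi_k:=\frac{\|y_k-As_k\|}{\|s_k\|}\le\bar\omega_{j(k)},\qquad \bar\omega_j:=\sum_{i\ge j-b}2^{j+b+2-i}\omega_i,\qquad\sum_{j\ge b}\bar\omega_j<\infty.\tag{6}$$

Change variables so that $A=I$. This preserves the BFGS iteration, (5) and $\Delta_k$, and it changes $\xi_k$ by a bounded factor. Let $\vartheta_k$ be the angle between $d_k$ and $-g_k$, and let $\psi(B)=\operatorname{tr}B-\ln\det B>0$. The trace and determinant formulas for (1), together with $\ln t\le t-1$, give

$$\begin{aligned}\psi(B_{k+1})-\psi(B_k)&\le\frac{\|y_k\|^2}{y_k^Ts_k}-1-\ln\frac{y_k^Ts_k}{\|s_k\|^2}+\ln\cos^2\vartheta_k\\&\le C\xi_k+\ln\cos^2\vartheta_k.\end{aligned}\tag{7}$$

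Moreover, (5) and strong convexity give $\Delta_{k+1}\le(1-a\cos^2\vartheta_k)\Delta_k$ for a constant $a>0$.

Call $k$ good if $\cos^2\vartheta_k\ge1/2$. Each value of $j(k)$ is taken by a bounded number of good indices, so by (6) the sum of $\xi_k$ over good indices is finite. By (7), good steps increase $\psi$ by a finite total amount, while every other sufficiently late step decreases it by at least $1/2$. Hence only finitely many indices are not good, and $\sum\xi_k<\infty$.

Lemma 2 now yields (4). By Lemma 3, the unit step is eventually accepted and $e_{k+1}/e_k\to0$. □

## 5. Construction of the test functions

Fix a pd matrix $A$, a point $a_0$, a number $\varphi_0$ and $\eta\in(0,\eta_0]$. Let $\chi\in C^\infty(\mathbb R^n)$ be supported in $\|x\|<1$ and equal to $1$ on $\|x\|\le1/2$. Let $\varepsilon\le1/8$ be a positive constant, to be fixed in Lemma 4.

**Definition 3.** A *shell function* is given by a finite or infinite list of *shells* $(r_j,a_j)$, $j\ge1$, such that

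$$0<r_{j+1}\le r_j/8,\qquad\sum_j\|a_j-a_{j-1}\|/r_j\le\varepsilon,$$

through the formula

$$f(x)=\varphi_0+\tfrac12(x-a_0)^TA(x-a_0)+\sum_j\chi\Big(\frac{x-a_{j-1}}{r_j}\Big)(a_{j-1}-a_j)^TA(x-a_{j-1}).\tag{8}$$

The $j$-th shell has *radius* $r_j$ and *cost* $\|a_j-a_{j-1}\|/r_j$. We identify $f$ with its list.

**Lemma 4.** *If $\varepsilon$ is small enough, every shell function $f$ belongs to $\mathcal D$ and satisfies $\|\nabla^2f-A\|\le\eta$. Its minimizer $x_f$ is the last of the $a_j$, or their limit. Moreover $\nabla^2f(x_f)=A$, and $f$ is $C^\infty$ away from $x_f$.*

**Proof.** The Hessian of the $j$-th term of the sum vanishes outside the annulus $r_j/2\le\|x-a_{j-1}\|\le r_j$. Its norm is at most a constant, depending on $A$ and $\chi$, times the cost. This gives convergence in $C^2$ and the bound by $\eta$.

The supports of all later terms, and the point $x_f$, lie within distance $r_j/4$ of $a_{j-1}$. So each cutoff equals $1$ near $x_f$, the gradient at $x_f$ telescopes to zero, and the Hessian there is $A$. On the $j$-th annulus we have $r_j/4\le\|x-x_f\|\le5r_j/4$. Thus each term affects a bounded number of the $\omega_i$, and $\sum\omega_i<\infty$. Away from $x_f$ the sum is locally finite. □

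Appending a shell therefore moves the minimizer, changes the function only in a small ball, and preserves the Hessian at the minimizer.

Let $f$ have a finite list. Let $\rho>0$ be at most one eighth of its last radius, if there is one, and at most $\varepsilon$ minus its total cost. The *cell* $\mathcal O(f,\rho)$ consists of the shell functions obtained from $f$ by appending finitely many shells, possibly none, with radii less than $\rho$ and total cost less than $\rho$.

Members of $\mathcal O(f,\rho)$ agree with $f$ outside the ball of center $x_f$ and radius $\rho$, and their minimizers lie in this ball. If $h\in\mathcal O(f,\rho)$, then $\mathcal O(h,\rho')\subset\mathcal O(f,\rho)$ for small $\rho'$. A decreasing sequence of cells $\mathcal O(f_i,\rho_i)$ determines a *limit* shell function, whose list is the union of the lists of the $f_i$.

Now fix a method and a starting point. By Lemma 3, the minimizer of a shell function is never a rejected trial point. We use two operations on a function $h$ belonging to a cell.

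*Freezing.* Suppose that the run on $h$ reaches $x_k$ with $g_k\ne0$. Choose $\rho$ smaller than the distance from $x_h$ to all the points evaluated up to and including $x_k$. Then the run up to $x_k$, including the choice of $d_k$ and $\tilde B_k$, is the same for all members of $\mathcal O(h,\rho)$ and for all limits of its subcells. For (EX), this holds because a stationary point of a strictly convex function on a line is its minimizer on that line.

*Restarting.* Call $h$ *terminal* if its run stops, say at $x_k=x_h$. Call $g\ne0$ *admissible* if $g^Td_{k-1}=0$; for (AG), or for $k=0$, every $g\ne0$ is admissible. Take $r$ smaller than the distance from $x_k$ to the points evaluated before it, and obtain $h^g$ by appending the shell $(r,\,x_k-A^{-1}g)$. Then

$$h^g(x_k)=h(x_k),\qquad\nabla h^g(x_k)=g.$$

For small admissible $g$, the run on $h^g$ is unchanged until it reaches the same iterate $x_k$. This follows from Lemma 3 for (AG) and from orthogonality for (EX). We denote by $d^h(g)$ the direction that the method then chooses. Any cell containing $h$ contains $h^g$ if first $r$ and then $g$ are taken small enough.

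Restarting when necessary and then freezing, we obtain by induction on $K$ that

$$\text{every cell has a subcell in which no run stops at an index }\le K.\tag{9}$$

We treat two cases together. In *case DM* the search is (AG), the method has property DM on all shell functions, and $\theta_k=\|g_k+Ad_k\|/\|g_k\|$. In *case QS* either search is allowed, the method has property QS on all shell functions, and $\theta_k=\|g_{k+1}\|/\|g_k\|$. In both cases $\theta_k\to0$ on infinite runs that start near the minimizer. The next lemma makes this convergence uniform on suitable cells.

**Lemma 5.** *In either case, for each cell $\mathcal O_0$ there are a starting point $x_0$ and a cell $\mathcal O\subset\mathcal O_0$ with the following property. For every $\delta>0$ and every cell $\mathcal O_1\subset\mathcal O$, there are a cell $\mathcal O_2\subset\mathcal O_1$ and an index $K$ such that $\theta_k\le\delta$ for all $h\in\mathcal O_2$ and all $k\ge K$ at which $\theta_k$ is defined.*

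**Proof.** Suppose not. Then for every starting point $x$ and every cell $\mathcal O\subset\mathcal O_0$ there are $\delta>0$ and a cell $\mathcal O_1\subset\mathcal O$ in which $(x,\delta)$ is *persistent*. By this we mean that, for every $K$, each subcell of $\mathcal O_1$ contains a function whose run from $x$ has $\theta_k>\delta$ for some $k\ge K$. Persistence passes to subcells.

We construct a decreasing sequence of cells. At stage $i$, shrink the current cell $\mathcal O(f,\rho)$ so that $\rho<1/i$, and choose $x^{(i)}$ within $1/i$ of $x_f$. Pass to a subcell in which $(x^{(i)},\delta_i)$ is persistent for some $\delta_i>0$.

Then, for $l=1,\dots,i$ in turn, choose a function in the current cell whose run from $x^{(l)}$ has $\theta_k>\delta_l$ for some $k\ge i$. Pass to a subcell by freezing this run up to $x_k$ in case DM, and up to $x_{k+1}$ in case QS. The latter is possible because $\theta_k>0$.

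Let $f$ be the limit function. We have $\|x^{(l)}-x_f\|\le2/l$. The run on $f$ from $x^{(l)}$ has $\theta_k>\delta_l$ for infinitely many $k$. This contradicts the assumed property of the method on $f$. □

Call a terminal function $h$ *$\delta$-accurate* if, for all sufficiently small admissible $g$,

$$\|g+Ad^h(g)\|\le\delta\|g\|\ \text{ in case DM},\qquad \angle\big(d^h(g),-A^{-1}g\big)\le\delta\ \text{ in case QS}.$$

**Proposition 1.** *In either case, for each cell $\mathcal O_0$ there are a starting point $x_0$ and a cell $\mathcal O\subset\mathcal O_0$, in which no run stops at index $0$, such that:*

1. *every subcell of $\mathcal O$ contains a terminal function;*
2. *for every $\delta>0$, every subcell of $\mathcal O$ contains a cell whose terminal functions are all $\delta$-accurate.*

**Proof.** Take $x_0$ and $\mathcal O$ from Lemma 5, and shrink $\mathcal O$ by (9). Below, $C$ denotes constants independent of the cell and of $\delta$.

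To prove 1, let $\mathcal O(f,\rho)\subset\mathcal O$ and let $\delta$ be small. By Lemma 5, some $h\in\mathcal O(f,\rho/2)$ either is terminal, in which case we are done, or has an infinite run with $\theta_k\le\delta$ for large $k$. In the second case

$$e_{k+1}\le C\delta e_k\quad\text{for large }k.$$

In case QS this follows from the bounds on the Hessian. In case DM, Lemma 3 shows that unit steps are accepted and that $e_{k+1}\le e_k/2$. The iterates thus enter a ball about $x_h$ on which $\nabla^2h=A$, and there Lemma 3 applies with $\eta=0$.

For large $k$ we have $e_k=\min_{i\le k}e_i$. By Lemma 3, every point evaluated before $x_{k+1}$ is then at distance at least $\kappa e_k$ from $x_h$. Append to $h$ the shell $(\kappa e_k/2,\,x_{k+1})$. Its radius is as small as we please, and its cost is at most $2C\delta/\kappa$, which is less than $\rho/2$ for small $\delta$. The new function lies in $\mathcal O(f,\rho)$, and its run stops at $x_{k+1}$.

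To prove 2, take $\mathcal O_2$ and $K$ from Lemma 5, and shrink $\mathcal O_2$ by (9). If $h\in\mathcal O_2$ stops at index $k$, then $k>K$. Hence $\theta_k\le\delta$ on $h^g$ for small admissible $g$. In case DM this is the claim. In case QS it gives

$$\|\lambda_kd^h(g)+A^{-1}g\|\le C\delta\|A^{-1}g\|,$$

because the minimizer of $h^g$ is $x_k-A^{-1}g$. It suffices to begin with a smaller $\delta$. □

## 6. Solution of Problem 1

An accurate terminal function forces $B_k$ to be close to $A$. Two consecutive ones, together with (2), force the same on $\tilde B_k$. The reason is the following lemma.

**Lemma 6.** *Let $A$ be pd, $Av=\nu v$ and $\|v\|=1$. Consider sequences of pd matrices $B,\tilde B$ and of unit vectors $s$ such that*

$$B\to A,\qquad s\to v,\qquad B_+:=\Phi(\tilde B,s,Bs)\to A.$$

*If $\operatorname{tr}\tilde B\le\operatorname{tr}B$ and $\det\tilde B\ge\det B$, then $\tilde B\to A$.*

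**Proof.** Put $u=Bs/\sqrt{s^TBs}$ and $\tilde u=\tilde Bs/\sqrt{s^T\tilde Bs}$. Then $u\to\sqrt\nu\,v$ and

$$\tilde B=B_+-uu^T+\tilde u\tilde u^T.\tag{10}$$

The trace condition gives $\|\tilde u\|^2\le\nu+o(1)$. The determinant formula for $\Phi$ gives

$$(\tilde u^Ts)^2=s^T\tilde Bs=(s^TBs)\frac{\det\tilde B}{\det B_+}\ge\nu+o(1).$$

Since $\tilde u^Ts>0$, it follows that $\tilde u\to\sqrt\nu\,v$. Now use (10). □

**Theorem 2.** *Let $\mathcal M$ be any set of pd matrices, let $A$ be a pd matrix outside its closure, and let $\eta>0$. Consider a Secant method with search (AG), possibly depending on $A$, whose matrices $\tilde B_k$ lie in $\mathcal M$ and satisfy (2). Then there is $f\in\mathcal D$, of class $C^\infty$ away from $x_*$, such that*

$$\nabla^2f(x_*)=A,\qquad\|\nabla^2f(x)-A\|\le\eta\quad\text{for all }x,$$

*and there are starting points arbitrarily near $x_*$ whose runs are infinite and violate (4).*

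**Proof.** We may assume $\eta\le\eta_0$. If the conclusion fails, the method has property DM on all shell functions, and Proposition 1 applies.

If $h$ stops at an index $k\ge1$, put $B^h=\Phi(\tilde B_{k-1},s_{k-1},-g_{k-1})$. This matrix is pd. On $h^g$ the method forms $B_k=\Phi(\tilde B_{k-1},s_{k-1},g-g_{k-1})$, which tends to $B^h$ as $g\to0$. Therefore

$$h\text{ is }\delta\text{-accurate}\quad\Longrightarrow\quad\|I-A(B^h)^{-1}\|\le\delta.\tag{11}$$

Fix $\delta>0$ and a unit eigenvector $v$ of $A$. Choose a cell $\mathcal O(f,\rho)\subset\mathcal O$ whose terminal functions are $\delta$-accurate. Choose $\delta'\le\delta$ such that $2\|A\|\|A^{-1}\|\delta'<\rho/2$. By both parts of Proposition 1, the cell $\mathcal O(f,\rho/2)$ contains a $\delta'$-accurate terminal function $h$. Let $k$ be the index at which it stops.

Restart $h$ with $g=-\gamma v$, $\gamma>0$. For small $\gamma$ we have $h^g\in\mathcal O(f,\rho/2)$ and $\|B_k-B^h\|\le\delta$. Also, every point evaluated up to and including $x_k$ is at distance at least $\|A^{-1}g\|$ from the new minimizer $x_k-A^{-1}g$. The next trial point is $x_k+d_k$, and its distance from that minimizer is

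$$\|A^{-1}(g+Ad_k)\|\le\|A^{-1}\|\,\delta'\|g\|.$$

Append to $h^g$ the shell $(\|A^{-1}g\|/2,\;x_k+d_k)$. Its cost is less than $\rho/2$, so for small $\gamma$ the resulting function $h'$ lies in $\mathcal O(f,\rho)$. Its run agrees with that of $h^g$ up to $x_k$, takes the unit step, and stops. Thus $h'$ is $\delta$-accurate. Since $-g=B_kd_k$,

$$B^{h'}=\Phi(\tilde B_k,s,B_ks),\qquad s=d_k/\|d_k\|.$$

Repeat this construction for a sequence $\delta\to0$. By (11), $B_k\to A$ and $B^{h'}\to A$. Since $d_k=\gamma B_k^{-1}v$, also $s\to v$. Lemma 6 gives $\tilde B_k\to A$, although $A$ is not in the closure of $\mathcal M$. □

On the runs given by Theorem 2, either the unit step is rejected infinitely often or the convergence is not Q-superlinear. On the same function, by Theorem 1, BFGS satisfies (4) on every infinite run.

**Corollary 1.** *Problem 1 has a solution if and only if $m\ge n-1$. The same is true if condition (3) is omitted.*

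**Proof.** If $m\le n-2$, Lemma 1 shows that almost every pd matrix lies outside the closure of $\mathcal H_m$, and Theorem 2 applies. If $m\ge n-1$, BFGS is a solution by Lemma 1 and Theorem 1. □

**Remark 1.** If $U_k$ is instead a product of at most $m$ Givens rotations, the admissible $\tilde B_k$ form a semialgebraic set of dimension at most $m+n$. The same proof, with the Givens QR factorization, gives the exact threshold $m=n(n-1)/2$.

## 7. A lower bound on memory

We now drop both the update (1) and the conditions (2). Say that a method has *semialgebraic memory $M$* if

$$d_k=D\big(x_k,f(x_k),g_k,w_k\big),\qquad w_k\in W,\quad k\ge1,$$

where $D$ is a semialgebraic map and $W$ is a semialgebraic set of dimension $M$. The vector $w_k$ may be an arbitrary function of $x_k$ and of the data obtained before the evaluation at $x_k$. For BFGS one can take $w_k=(B_{k-1},s_{k-1},\lambda_{k-1})$, so that $M=N+n+1$.

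**Theorem 3.** *Consider a method with semialgebraic memory $M$.*

1. *If it uses (AG) and has property DM on every $f\in\mathcal D$, then $M\ge N$.*
2. *If it uses (AG) or (EX) and has property QS on every $f\in\mathcal D$, then $M\ge N-n-1$.*

**Proof.** Fix $a_0,\varphi_0,A$ and a small $\delta>0$. Let $q$ be the shell function with empty list. Proposition 1, applied to $\mathcal O(q,\delta)$, gives a $\delta$-accurate terminal function $h$ that stops at an index $k\ge1$. Put $x=x_k$, $\varphi=h(x_k)$ and $w=w_k$. Then

$$x=a_0+O(\delta),\qquad\varphi=\varphi_0+O(\delta),\qquad d^h(g)=D(x,\varphi,g,w).$$

For 1, let $u_1,\dots,u_n$ be the canonical basis. Let $H$ be the matrix with columns $-\lim_{\gamma\downarrow0}D(x,\varphi,\gamma u_i,w)/\gamma$. By accuracy the quotients are bounded, so the limits exist, and $H=A^{-1}+O(\delta)$. The map $(x,\varphi,w)\mapsto(x,\varphi,H)$, defined wherever the limits exist, is semialgebraic and depends only on $D$ and $W$. The closure of its image contains every triple $(a_0,\varphi_0,A^{-1})$. Hence $n+1+M\ge n+1+N$.

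For 2, let $s=d_{k-1}/\|d_{k-1}\|$. Choose an orthonormal basis $u_1,\dots,u_{n-1}$ of $s^\perp$ that depends semialgebraically on $s$, and put $u_0=\sum_{i\ge1}u_i$. By accuracy,

$$p_i:=-\lim_{\gamma\downarrow0}\frac{D(x,\varphi,\gamma u_i,w)}{\|D(x,\varphi,\gamma u_i,w)\|}=\frac{A^{-1}u_i}{\|A^{-1}u_i\|}+O(\delta),\qquad 0\le i\le n-1.$$

For small $\delta$ the vectors $p_1,\dots,p_{n-1}$ are linearly independent, uniformly in $s$. So the least squares solution of $\sum_{i\ge1}\alpha_ip_i=p_0$ is $\alpha_i=\|A^{-1}u_i\|/\|A^{-1}u_0\|+O(\delta)$.

Put $R=\sum_{i\ge1}\alpha_ip_iu_i^T$. For $a=\|A^{-1}u_0\|$ and $b=s^TA^{-1}s$ we get $aR=A^{-1}(I-ss^T)+O(\delta)$, and therefore

$$H:=aR+aR^Tss^T+bss^T=A^{-1}+O(\delta).$$

The map $(x,\varphi,w,s,a,b)\mapsto(x,\varphi,H)$ is semialgebraic. Comparing dimensions as before gives $M+(n-1)+2\ge N$. □

**Corollary 2.** *Let a Secant method, with search (AG) or (EX), choose $\tilde B_k\in\mathcal H_m$ by any rule, not necessarily satisfying (2) or (3). If it has property QS on every $f\in\mathcal D$, then $m\ge n-1-\sqrt{6n+2}$.*

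**Proof.** We may assume $m\le n-1$. Take $w_k=(\tilde B_{k-1},s_{k-1},g_{k-1})$. Lemma 1 and Theorem 3 give $(n-m)(n-m-1)\le6n+2$. □

**Remark 2.** Theorem 3 also covers Non-Secant and limited memory methods defined by semialgebraic formulas. For example, such a formula based on $m$ pairs $(s_i,y_i)$ has $M\le2mn$. It can have property QS on all of $\mathcal D$ only if $m\ge(n-2)/4$.

## 8. The case of Hölder continuous Hessians

The radii in Section 5 may decrease much faster than the costs, so the Hessians of our examples need not be Hölder continuous. In Theorem 2 this cannot be avoided.

**Proposition 2.** *Let $n\ge6$ and let $A$ be pd. There is a Secant method with search (AG), depending on $A$, whose matrices $\tilde B_k$ lie in $\mathcal H_4$ and satisfy (2), and which has property DM on every $f\in\mathcal D$ such that $\|\nabla^2f(x)-A\|=O(\|x-x_*\|^\alpha)$ for some $\alpha>0$.*

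**Proof.** Put $p_k=g_k+Ad_k$ and $\delta_k=2^{-k}\delta$. We shall maintain

$$\tfrac12\delta_k\|g_k\|\le\|p_k\|\le2\delta_k\|g_k\|,\qquad|p_k^Td_k|\le\beta\|p_k\|\|d_k\|.\tag{12}$$

First $\beta$ and then $\delta\le1/3$ are chosen small, depending only on $A,c_1,c_2$. To obtain (12) for $k=0$, take $d_0=-A^{-1}(g_0-\delta\|g_0\|u)$, where $u$ is a unit vector orthogonal to $A^{-1}g_0$.

*Choice of $\tilde B_k$.* Given (12), take a unit vector $u$ orthogonal to $d_k$ and to $A^{-1}p_k$. Put $b=\delta_{k+1}\|p_k\|u$ and $v=A^{-1}(p_k-b)$. Since $v^TAd_k=p_k^Td_k$ and $\beta$ is small, the component $t$ of $v$ orthogonal to $d_k$ satisfies $\|t\|\ge c\|p_k\|$, with $c>0$ depending on $A$. Hence the symmetric matrix

$$T=A+\frac{bt^T+tb^T}{\|t\|^2}-\frac{(b^Tt)\,tt^T}{\|t\|^4}$$

satisfies $T=A+O(\delta)$, $Td_k=Ad_k$ and $Tv=p_k$.

Compress $T$ to a four-dimensional space containing $d_k,Ad_k,v,p_k$. There is a product $U$ of at most four Householder matrices whose first four columns are eigenvectors of this compression. Let $z_1,\dots,z_4$ be the corresponding eigenvalues, let $z_7=\dots=z_n=1$, and set $\tilde B_k=U\operatorname{diag}(z)U^T$. Whatever $z_5$ and $z_6$ are,

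$$\tilde B_kd_k=Ad_k,\qquad\tilde B_kv=p_k.\tag{13}$$

Fix $\tau$ large, depending on $A$. By solving a quadratic equation for $z_5,z_6$ we can give $\tilde B_k$ any trace in $[\tau,3\tau]$ and any determinant in $[1/2,2]$. The eigenvalues then stay in a fixed compact subset of $(0,\infty)$. Prescribe trace $2\tau$ and determinant $1$ for $k=0$, and those of $B_k$ for $k\ge1$.

If these values are out of range, or if (12) fails, take instead $\tilde B_k=(\operatorname{tr}B_k/n)I$. Thus (2) always holds.

*Induction.* Let $x_0$ be near $x_*$, and put $\zeta_k=\|g_k\|^\alpha/\delta_k^2$. The constants below may depend on $f$, but not on $k$ or $x_0$. Suppose that the alternative choice has not been needed up to step $k$. By (12) and Lemma 3 the unit step is accepted, and

$$g_{k+1}-p_k=y_k-As_k=O(\|g_k\|^{1+\alpha})=O(\zeta_k\delta_k\|p_k\|).$$

For small $\zeta_k$, (13) then gives $B_{k+1}=\tilde B_k+O(\zeta_k\delta_k^2)$, and so

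$$d_{k+1}=-v+O(\zeta_k\delta_k\|p_k\|),\qquad p_{k+1}=b+O(\zeta_k\delta_k\|p_k\|).$$

Our choice of $\delta$ ensures that $|b^Tv|\le\frac\beta2\|b\|\|v\|$. Therefore, if $\zeta_k$ is small, (12) holds at step $k+1$ and $\|g_{k+1}\|\le3\delta_k\|g_k\|$.

As long as the induction runs, $\|g_k\|\le2^{-k(k-1)/2}\|g_0\|$, so $\sum\zeta_k=O(\|g_0\|^\alpha)$. If $x_0$ is near enough to $x_*$, every $\zeta_k$ is small and the traces and determinants remain in range. Thus (12) holds for all $k$, and it implies (4). □

**Remark 3.** Proposition 2 uses $A$ explicitly, so it does not provide a practical algorithm. Its purpose is to locate the boundary of Theorem 2. When $A$ is known, four Householder matrices suffice for Hölder continuous Hessians, whereas on $\mathcal D$ almost every $A$ requires $n-1$. We claim no analogue of Theorem 3 for the Hölder class.
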